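\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\SPQ}{\mathsf{SPQ}}
\newcommand{\SPQp}{\mathsf{SPQ}^{+}}
\newcommand{\AG}{\mathbb{AG}}
\newcommand{\Prop}{\mathsf{Prop}}
\newcommand{\Cost}{\mathsf{Cost}}
\newcommand{\Bdg}{\mathsf{Bdg}}
\newcommand{\BCS}{\mathrm{BCS}}
\newcommand{\Min}{\mathrm{Min}}
\newcommand{\Ans}{\mathrm{Ans}}
\newcommand{\Prc}{\mathrm{Pr}}
\newcommand{\Real}{\mathrm{Real}}
\newcommand{\Grid}{\mathrm{Grid}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\dia}[1]{\langle #1\rangle}

\title{Semi-Public Queries about Arbitrary Formulas:\\ Completeness and Exact Complexity}
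\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The logic $\SPQ$ of Dolgorukov, Galimullin and Gladyshev describes agents who spend their budgets on answers to propositional questions. Its satisfiability problem was placed between EXPTIME and NEXPTIME. The exact complexity and the extension to arbitrary questions were left open, and we settle both problems. In our logic $\SPQp$ any formula can be asked and priced, and logically equivalent questions cost the same. We give a sound and weakly complete axiomatisation. For formulas written as strings, model checking is in P and satisfiability is NEXPTIME-complete, with hardness already for single-agent $\SPQ$. If the queries in a formula deviate from one sequence by only logarithmically many steps, satisfiability is EXPTIME-complete for two or more agents, and PSPACE-complete without common knowledge. If repeated subformulas are stored once, it is 2EXPTIME-complete for two or more agents. We also show that the published proof system for $\SPQ$ is incomplete for two or more agents. Our system repairs it.
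\end{abstract}

\section{Introduction}

We study agents who pay for information. In the logic of semi-public queries $\SPQ$, due to Dolgorukov, Galimullin and Gladyshev \cite{DGG}, a group $G$ can ask whether a propositional formula $A$ holds. The members split the lowest price available to any of them and learn the answer, while the other agents only see that the question was asked. The formula $[?^A_G]\varphi$ says that $\varphi$ holds afterwards. The language also has individual knowledge, common knowledge, and linear inequalities over costs and budgets.

The main results stated in \cite{DGG} are completeness, polynomial model checking, and decidability with an EXPTIME lower bound and a NEXPTIME upper bound. That paper asks for tight bounds, and for an extension in which any formula can be queried. We define such an extension, $\SPQp$, and prove the following for every fixed finite set of agents.
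\begin{enumerate}
\item There is exactly one way to extend the requirement that equivalent or complementary questions cost the same (Theorem~\ref{thm:similar}). This needs proof, since questions now speak about costs and the requirement becomes circular.
\item $\SPQp$ has a sound and weakly complete axiomatisation (Theorems~\ref{thm:sound} and~\ref{thm:complete}), and its model checking problem is in P (Theorem~\ref{thm:mc}).
\item Satisfiability is NEXPTIME-complete for both $\SPQ$ and $\SPQp$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). So arbitrary questions do not raise the complexity.
\item A formula of length $n$ whose queries deviate from one sequence by at most $f$ steps can be decided in deterministic time $2^{2^f n^{O(1)}}$. We call $f$ the \emph{fork depth}. This bound and its analogue for space give the remaining entries of Table~\ref{tab:results} (Theorems~\ref{thm:fork} and~\ref{thm:dag}).
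\end{enumerate}
Formulas are written as strings unless sharing of subformulas is mentioned explicitly.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Input & No common knowledge, $\ge 1$ agent & Full language, $\ge 2$ agents\\
\midrule
Fork depth $O(\log n)$ & PSPACE-complete & EXPTIME-complete\\
Any formula & NEXPTIME-complete & NEXPTIME-complete\\
Shared subformulas & (not treated) & 2EXPTIME-complete\\
\bottomrule
\end{tabular}
\caption{Satisfiability. Each result holds for both $\SPQ$ and $\SPQp$.}
\label{tab:results}
\end{table}

The main technical issue is the nesting of queries. The closure and the truth lemma of \cite{DGG} have no case for two consecutive queries. This gap cannot be filled: with two agents, there is a valid formula that the system of \cite{DGG} does not derive (Theorem~\ref{thm:incomplete}). We therefore use neither the completeness theorem nor the small model theorem of that paper. We build models from \emph{clusters}, each of which describes a whole information set of an agent together with all the ways in which the queries of a formula split it.

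Section~\ref{sec:logic} defines $\SPQp$. Section~\ref{sec:ax} gives the axiomatisation, and Section~\ref{sec:complexity} the complexity results. Earlier work is discussed in Section~\ref{sec:related} and open problems in Section~\ref{sec:discussion}. Two proofs are placed in the Technical Appendix.

\section{Logic of Unrestricted Semi-public Queries}\label{sec:logic}

\subsection{Language}

Fix a countably infinite set $\Prop$ of variables and a finite non-empty set $\AG=\{1,\dots,|\AG|\}$ of agents.

\begin{definition}[Language]
Formulas $\varphi$ and terms $\xi$ of $\SPQp$ are given by
\begin{align*}
\varphi &::= \top\mid p\mid z_1\xi_1+\dots+z_m\xi_m\ge z\mid\neg\varphi\mid(\varphi\wedge\varphi)\mid K_i\varphi\mid C_H\varphi\mid[?^{\varphi}_G]\varphi,\\
\xi &::= b_i\mid c_i(\varphi),
\end{align*}
where $p\in\Prop$, $i\in\AG$, $G,H\subseteq\AG$, $G\neq\emptyset$, $|H|\ge2$, and $z,z_1,\dots,z_m$ are integers in binary. We call $q={?^\alpha_G}$ a \emph{query} and $\alpha$ its \emph{question}. The language of $\SPQ$ is the fragment in which questions and arguments of cost terms are propositional.
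\end{definition}

The term $b_i$ is the budget of $i$, and $c_i(\alpha)$ is the cost of $\alpha$ for $i$. We read $C_{\{i\}}$ as $K_i$, which has the same semantics. We use the usual Boolean and arithmetical abbreviations, and the duals $\hat K_i=\neg K_i\neg$ and $\dia q=\neg[q]\neg$. The length of $\varphi$ is $|\varphi|$. For $q={?^\alpha_G}$ and $j\in G$, put
\[
\Min_j(q)=\bigwedge_{i\in G}c_j(\alpha)\le c_i(\alpha),\qquad
\BCS(q)=\bigvee_{j\in G}\Bigl(\Min_j(q)\wedge\bigwedge_{i\in G}|G|\,b_i\ge c_j(\alpha)\Bigr).
\]
These say that $j$ has the lowest price and that the group can afford the query.

The set $\Prc(\varphi)$ of formulas \emph{priced} in $\varphi$ consists of $\top$ and all $\alpha$ such that some $c_i(\alpha)$ or $?^\alpha_G$ occurs anywhere in $\varphi$, possibly inside a term or a question. Let $F_0=\{\top\}$ and $F_{r+1}=\{\varphi\mid\Prc(\varphi)\subseteq F_r\}$. These sets increase and exhaust the language. The \emph{rank} of $\varphi$ is the least $r$ with $\varphi\in F_r$.

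\subsection{Semantics}

We first define truth without any constraints on costs.

\begin{definition}[Structure]
A \emph{structure} is a tuple $\cM=(W,(\sim_i)_{i\in\AG},\Cost,\Bdg,V)$. Each $\sim_i$ is an equivalence relation on the set $W$, and $V\colon\Prop\to2^W$. The values $\Cost_i(w,\alpha)$ and $\Bdg_i(w)$ are non-negative rationals, for all agents $i$, states $w$ and formulas $\alpha$.
\end{definition}

\begin{definition}[Semantics]
The constant $\top$, variables and Boolean connectives are interpreted as usual. An inequality is evaluated at $w$ by reading $b_i$ as $\Bdg_i(w)$ and $c_i(\alpha)$ as $\Cost_i(w,\alpha)$. The operators $K_i$ and $C_H$ are the boxes of $\sim_i$ and of the transitive closure of $\bigcup_{i\in H}\sim_i$. For $q={?^\alpha_G}$,
\[
\cM,w\models[q]\psi\quad\text{iff}\quad w\notin W^q\ \text{ or }\ \cM^q,w\models\psi .
\]
To define the \emph{updated structure} $\cM^q$, let $s(w)=\min_{j\in G}\Cost_j(w,\alpha)/|G|$. Restrict $\cM$ to the possibly empty set
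\[
W^q=\{w\mid\Bdg_i(w)\ge s(w)\text{ for all }i\in G\}.
\]
Then, for each $i\in G$, subtract $s(w)$ from $\Bdg_i(w)$, and remove from $\sim_i$ all pairs that disagree on $\alpha$ in $\cM$.
\end{definition}

This is the update of \cite{DGG}, and $W^q$ is the extension of $\BCS(q)$. Let $\sigma=q_1\dots q_m$ with $q_k={?^{\alpha_k}_{G_k}}$. We write $\cM^\sigma$, $W^\sigma$ and $\sim_i^\sigma$ for the result of the successive updates, and $[\sigma]$ and $\dia\sigma$ for the iterated modalities. The empty sequence is $\epsilon$. The answers received by agent $i$ are recorded in
\[
\Ans_i(\sigma)=\{(q_1\dots q_{k-1},\alpha_k)\mid 1\le k\le m,\ i\in G_k\}.
\]
Induction on $m$ gives two facts.
\begin{itemize}
\item[(F1)] $w\sim_i^\sigma v$ iff $w\sim_i v$, both states are in $W^\sigma$, and they agree in $\cM$ on $\dia\rho\alpha$ for every $(\rho,\alpha)\in\Ans_i(\sigma)$.
\item[(F2)] Whether $w\in W^\sigma$, and the budgets at $w$ in $\cM^\sigma$, depend only on the budgets and the costs of $\alpha_1,\dots,\alpha_m$ at $w$ in $\cM$.
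\end{itemize}

In a model of $\SPQ$ the question $\top$ is free, and \emph{similar} questions cost the same. Two questions are similar if one is equivalent to the other or to its negation. For arbitrary questions, equivalence depends on the class of models that we are trying to define.

\begin{example}
A laboratory $1$ may pay to learn whether its rival $2$ can afford an experiment on $p$, by asking $b_2\ge c_2(p)$. It could also ask $b_2<c_2(\neg p)$. The two questions are complementary, so they should cost the same. But they are complementary only because $p$ and $\neg p$ are themselves required to cost the same.
\end{example}

Let $E$ be an equivalence relation on a set $P$ of formulas with $\top\in P$. An \emph{$E$-structure} is a structure in which every function $\Cost_i(w,\cdot)$ vanishes on $\top$ and is constant on each $E$-class. Define an equivalence relation $E^+$ on $\{\alpha\mid\Prc(\alpha)\subseteq P\}$ by
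\[
\alpha\mathrel{E^+}\beta\quad\text{iff}\quad\text{one of }\alpha\leftrightarrow\beta,\ \alpha\leftrightarrow\neg\beta\text{ is valid on $E$-structures}.
\]
An equivalence relation $E'$ on $P'\supseteq P$ \emph{extends} $E$ if its restriction $E'|_P$ equals $E$.

\begin{lemma}[Locality]\label{lem:local}
Let $E'$ extend $E$. A formula $\varphi$ with $\Prc(\varphi)\subseteq P$ is satisfiable in an $E$-structure iff it is satisfiable in an $E'$-structure, and the same set of states can be used. In particular, $(E')^+$ extends $E^+$.
\end{lemma}

\begin{proof}
Every $E'$-structure is an $E$-structure. Conversely, take an $E$-structure. For each agent and state, give every $E'$-class that meets $P$ the cost of its members in $P$, and give the other classes cost $0$. The result is an $E'$-structure with the same costs on $P$. By induction on formulas, costs outside $\Prc(\varphi)$ do not affect the truth of $\varphi$.
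\end{proof}

\begin{theorem}\label{thm:similar}
There is exactly one equivalence relation $\approx$ on the set of all formulas such that ${\approx^+}={\approx}$.
\end{theorem}

\begin{proof}
Let $E_0$ be the identity on $F_0$, and let $E_{r+1}=E_r^+$, a relation on $F_{r+1}$. Clearly $E_1$ extends $E_0$. By Lemma~\ref{lem:local} and induction, each $E_{r+1}$ extends $E_r$. So their union $\approx$ extends every $E_r$. Then $\approx^+$ extends every $E_{r+1}$, and hence equals $\approx$. Any other solution extends $E_0$. By the same lemma it extends every $E_r$, and so it equals $\approx$.
\end{proof}

\begin{definition}[Model]
A \emph{model} is a $\approx$-structure. Validity and satisfiability refer to models.
\end{definition}

On propositional formulas $\approx$ is the similarity relation of \cite{DGG}. By Lemma~\ref{lem:local}, $\SPQp$ is therefore a conservative extension of $\SPQ$. Note that updates of models are models, and so are all structures whose costs are all zero.

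\section{A Sound and Complete Axiomatisation of $\SPQp$}\label{sec:ax}

Table~\ref{tab:ax} gives the proof system. In (Ineq), distinct terms are treated as independent variables; see \cite{FHM} for explicit schemata. For an inequality $\iota$, the inequality $\iota^{q,j}$ results from replacing $b_i$ by $b_i-c_j(\alpha)/|G|$ for all $i\in G$ and clearing denominators. Arguments of cost terms are left untouched. The last rule uses the abbreviation
\[
K_i^\sigma\chi=\bigwedge_\delta\bigl(\delta\to K_i(\delta\to\chi)\bigr).
\]
Here $\delta$ ranges over the conjunctions consisting of $\dia\sigma\top$ and, for each $(\rho,\alpha)\in\Ans_i(\sigma)$, one of $\dia\rho\alpha$ and $\neg\dia\rho\alpha$. By (F1), $K_i^\sigma\chi$ holds at $w$ iff $\chi$ holds \emph{in the original model} at every $v$ with $w\sim_i^\sigma v$.

The main changes from \cite{DGG} are the rules (Rc) and (RC$^*$). The first lets provable equivalence constrain costs. The second is an induction rule for whole sequences of queries, in the style of \cite{BMS,AW}. We also make the choice of a cheapest agent explicit in (r$_\ge$).

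\begin{table}[t]
\centering
\begin{tabular}{ll}
\toprule
(Taut) & propositional tautologies\\
(Ineq) & Boolean combinations of inequalities true for all rational values of the terms\\
(S5) & the axioms K, T, 4 and 5 for each $K_i$\\
(C) & $C_H\psi\to\bigwedge_{i\in H}K_i(\psi\wedge C_H\psi)$\\
(Res) & $b_i\ge0$,\quad $c_i(\alpha)\ge0$,\quad $c_i(\top)=0$,\quad $c_i(\alpha)=c_i(\neg\alpha)$\\
\midrule
(r$_p$) & $[q]p\leftrightarrow(\BCS(q)\to p)$, for $p\in\Prop\cup\{\top\}$\\
(r$_\ge$) & $[q]\iota\leftrightarrow\bigl(\BCS(q)\to\bigwedge_{j\in G}(\Min_j(q)\to\iota^{q,j})\bigr)$\\
(r$_\neg$) & $[q]\neg\psi\leftrightarrow(\BCS(q)\to\neg[q]\psi)$\\
(r$_\wedge$) & $[q](\psi\wedge\theta)\leftrightarrow([q]\psi\wedge[q]\theta)$\\
(r$_{K1}$) & $[q]K_i\psi\leftrightarrow(\BCS(q)\to K_i[q]\psi)$, for $i\notin G$\\
(r$_{K2}$) & $[q]K_i\psi\leftrightarrow\bigl(\BCS(q)\to\bigwedge_{\alpha'\in\{\alpha,\neg\alpha\}}(\alpha'\to K_i(\alpha'\to[q]\psi))\bigr)$, for $i\in G$\\
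\midrule
(MP) & from $\psi$ and $\psi\to\theta$ infer $\theta$\\
(Nec) & from $\psi$ infer $K_i\psi$\\
(Rep) & from $\psi\leftrightarrow\theta$ infer $[q]\psi\leftrightarrow[q]\theta$\\
(Rc) & from $\alpha\leftrightarrow\beta$ infer $c_i(\alpha)=c_i(\beta)$\\
(RC$^*$) & from $\chi\to\bigl([\sigma]\psi\wedge\bigwedge_{i\in H}K_i^\sigma\chi\bigr)$ infer $\chi\to[\sigma]C_H\psi$\\
\bottomrule
\end{tabular}
\caption{The system for $\SPQp$. Here $q={?^\alpha_G}$, and $\sigma$ is a possibly empty sequence of queries.}
\label{tab:ax}
\end{table}

\begin{theorem}[Soundness]\label{thm:sound}
Every derivable formula is valid.
\end{theorem}

\begin{proof}
The epistemic and arithmetical parts are standard. Each reduction axiom restates a clause in the definition of $\cM^q$. Rule (Rep) preserves validity because updates of models are models. The axiom $c_i(\alpha)=c_i(\neg\alpha)$ and rule (Rc) are sound because ${\approx^+}={\approx}$. If the premise of (RC$^*$) is valid, then the $\chi$-states of a model are closed under $\sim_i^\sigma$ for $i\in H$, and those in $W^\sigma$ satisfy $\psi$ in $\cM^\sigma$. This gives the conclusion.
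\end{proof}

The next construction serves both completeness and the upper bounds. Fix a formula $\varphi$ of length $n$. Let $P=\Prc(\varphi)$, and let $E$ be an equivalence relation on $P$.

\begin{definition}[Closure]\label{def:closure}
The set $cl(\varphi)$ of \emph{positions} is the least set of pairs that contains $(\epsilon,\psi)$ for all $\psi\in P\cup\{\varphi\}$ and is closed under the following steps:
\begin{enumerate}
\item from $(\sigma,\psi)$ to $(\sigma,\top)$;
\item from $(\sigma,\neg\psi)$ or $(\sigma,K_i\psi)$ to $(\sigma,\psi)$;
\item from $(\sigma,\psi\wedge\theta)$ to $(\sigma,\psi)$ and $(\sigma,\theta)$;
\item from $(\sigma,C_H\psi)$ to $(\sigma,\psi)$ and to $(\sigma,K_iC_H\psi)$ for $i\in H$;
\item from $(\sigma,[q]\psi)$, where $q={?^\alpha_G}$, to $(\sigma,\alpha)$ and $(\sigma q,\psi)$.
\end{enumerate}
The sequences $\sigma$ that occur are the \emph{contexts}. A position $(\sigma,\psi)$ \emph{holds} at a state if $\dia\sigma\psi$ does. It is \emph{basic} if $\psi$ is $\top$, a variable or an inequality. Its \emph{weight} is $|\psi|$ plus the total length of the questions in $\sigma$.
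\end{definition}

Each initial pair generates $O(n)$ positions, so there are $O(n^2)$ in all. Contexts are closed under prefixes. For a context $\sigma$, the members of $\Ans_i(\sigma)$ are positions, and they weigh less than every position $(\sigma,\psi)$.

A set $t\subseteq cl(\varphi)$ \emph{survives} $\sigma$ if $(\sigma,\top)\in t$. We write $t\equiv_i^\sigma u$ if $t$ and $u$ both survive $\sigma$ and contain the same members of $\Ans_i(\sigma)$.

\begin{definition}[Type]
A \emph{type} (for $E$) is a set $t\subseteq cl(\varphi)$ satisfying the following, for all positions of the forms shown.
\begin{itemize}
\item[(T1)] The basic positions in $t$ are exactly those that hold in some one-state $E$-structure.
\item[(T2)] If $(\sigma,\psi)\in t$, then $t$ survives $\sigma$.
\item[(T3)] Suppose that $t$ survives $\sigma$. Then $(\sigma,\neg\psi)\in t$ iff $(\sigma,\psi)\notin t$; $(\sigma,\psi\wedge\theta)\in t$ iff $(\sigma,\psi),(\sigma,\theta)\in t$; and $(\sigma,[q]\psi)\in t$ iff $t$ does not survive $\sigma q$ or $(\sigma q,\psi)\in t$.
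\item[(T4)] If $(\sigma,K_i\psi)\in t$, then $(\sigma,\psi)\in t$. If $(\sigma,C_H\psi)\in t$, then $(\sigma,\psi)\in t$ and $(\sigma,K_iC_H\psi)\in t$ for all $i\in H$.
\end{itemize}
\end{definition}

\begin{definition}[Quasi-model]
An \emph{$i$-cluster} is a non-empty set $X$ of types such that, for every position $(\sigma,K_i\psi)$ and every $t\in X$ that survives $\sigma$,
\[
(\sigma,K_i\psi)\in t\quad\text{iff}\quad(\sigma,\psi)\in u\text{ for all }u\in X\text{ with }u\equiv_i^\sigma t.
\]
Let $T$ be a set of types and, for each $i$, let $\cX_i$ be a family of $i$-clusters with union $T$. There is a \emph{$(\sigma,H)$-step} from $t$ to $u$ if, for some $i\in H$, we have $t\equiv_i^\sigma u$ and some $X\in\cX_i$ contains both types. We call $(T,(\cX_i)_i)$ a \emph{quasi-model} if the following holds.
\begin{itemize}
\item[(Ev)] If $t\in T$ survives $\sigma$ and omits a position $(\sigma,C_H\psi)$, then zero or more $(\sigma,H)$-steps lead from $t$ to a type that omits $(\sigma,\psi)$.
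\end{itemize}
\end{definition}

A state \emph{realises} the set of positions that hold at it.

\begin{lemma}[Truth Lemma]\label{lem:truth}\leavevmode
\begin{enumerate}
\item[(a)] The sets realised in an $E$-structure are the types of a quasi-model.
\item[(b)] The types of a quasi-model are all realised in an $E$-structure with at most $|T|\prod_i|\cX_i|$ states.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For each $\sim_i$-class, put into $\cX_i$ the collection of sets realised in that class. Condition (T1) follows from (F2) by restricting the structure to one state. The other conditions follow from (F1) and the semantics.

(b) The states are the tuples $w=(t_w,(X_i)_{i\in\AG})$ with $t_w\in X_i\in\cX_i$ for all $i$. Two states are $\sim_i$-related if they have the same component $X_i$. The valuation, costs and budgets at $w$ are copied from a structure witnessing (T1) for $t_w$. Since every $\cX_j$ covers $T$, the types $t_v$ of the states $v\sim_i w$ are exactly the members of $X_i$.

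We show by induction on weight that a position holds at $w$ iff it belongs to $t_w$. For basic positions, of any weight, this follows from (T1) and (F2). In particular, $w\in W^\sigma$ iff $t_w$ survives $\sigma$. By (T2) we may assume that $t_w$ survives the context $\sigma$ of the position. The cases of $\neg$, $\wedge$ and $[q]$ follow from (T3). In the other two cases, (F1) and the induction hypothesis for $\Ans_i(\sigma)$ give, for all states $v,v'$ and agents $i$,
\begin{equation}\label{eq:rel}
v\sim_i^\sigma v'\quad\text{iff}\quad v\sim_i v'\text{ and }t_v\equiv_i^\sigma t_{v'}.
\end{equation}

\textbf{Case} $(\sigma,K_i\psi)$. Combine \eqref{eq:rel}, the induction hypothesis for $(\sigma,\psi)$, and the cluster condition for $X_i$.

\textbf{Case} $(\sigma,C_H\psi)$. Suppose the position is in $t_w$. By (T4), \eqref{eq:rel} and the cluster condition, its membership is preserved along $\sim_i^\sigma$ for $i\in H$. So $(\sigma,\psi)\in t_v$ for every $v$ that is $H$-reachable from $w$ after the update by $\sigma$. By the induction hypothesis, the position holds at $w$.

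Suppose it is not in $t_w$. We lift the steps given by (Ev) to a path of states. Consider a step from $t_v$ to $u$, witnessed by $i\in H$ and $Y\in\cX_i$. Let $v'$ be $v$ with its $i$-th cluster replaced by $Y$. As $|H|\ge2$, there is $j\in H\setminus\{i\}$, and $v\sim_j^\sigma v'$ by \eqref{eq:rel}. From $v'$, one $\sim_i^\sigma$-edge leads to a state of type $u$. The lifted path ends in a state whose type omits $(\sigma,\psi)$. By the induction hypothesis, the position fails at $w$.
\end{proof}

Since $\SPQ$ is not compact \cite{DGG}, a finitary system can only be weakly complete.

\begin{theorem}[Completeness]\label{thm:complete}
Every valid formula of $\SPQp$ is derivable. Every valid formula of $\SPQ$ has a derivation within the language of $\SPQ$.
\end{theorem}

\begin{proof}
We show by induction on $r\ge1$ that every consistent $\varphi\in F_r$ is satisfiable. As $F_r$ is closed under Boolean connectives, this means that every valid member of $F_r$ is derivable.

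Let $P=\Prc(\varphi)\subseteq F_{r-1}$ and $E={\approx}|_P$. We claim that
\begin{equation}\label{eq:cost}
\vdash c_i(\alpha)=c_i(\beta)\quad\text{whenever }\alpha\mathrel E\beta.
\end{equation}
For $r=1$ this is trivial. For $r>1$, one of $\alpha\leftrightarrow\beta$ and $\alpha\leftrightarrow\neg\beta$ is a valid member of $F_{r-1}$. It is derivable by the induction hypothesis, and (Rc), (Res) and (Ineq) give \eqref{eq:cost}.

Let $\Gamma,\Delta$ range over maximal consistent sets of the whole language. Write $\Gamma\sim_i\Delta$ if they contain the same formulas of the form $K_i\theta$. If $\BCS(q)\in\Gamma$, let $\Gamma^q=\{\psi\mid[q]\psi\in\Gamma\}$; otherwise $\Gamma^q$ is undefined. When defined, $\Gamma^q$ respects $\neg$ and $\wedge$ by (r$_\neg$) and (r$_\wedge$). It contains all theorems by (Rep) and the instance of (r$_p$) for $\top$. So it is maximal consistent. When it is undefined, $\Gamma$ contains every $[q]\psi$, by (r$_\neg$) and (Rep). Iterating, we obtain
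\begin{align*}
\dia\sigma\psi\in\Gamma&\quad\text{iff}\quad\Gamma^\sigma\text{ is defined and contains }\psi,\\
[\sigma]\psi\in\Gamma&\quad\text{iff}\quad\Gamma^\sigma\text{ is undefined or contains }\psi.
\end{align*}
Let $t_\Gamma=\{(\sigma,\psi)\in cl(\varphi)\mid\dia\sigma\psi\in\Gamma\}$. Let $T$ consist of all $t_\Gamma$, and let $\cX_i$ consist of all sets $\{t_\Delta\mid\Delta\sim_i\Gamma\}$. We verify that this is a quasi-model.

\emph{Types.} Conditions (T2)--(T4) hold because each defined $\Gamma^\sigma$ is maximal consistent. For (T1), consider the positions $(\sigma,\psi)$ where $\psi$ is $\top$ or an inequality. Apply the reduction axioms from the inside out, using (Rep). Each $\dia\sigma\psi$ becomes a provably equivalent Boolean combination of $\top$ and of inequalities in the terms $b_i$ and $c_i(\alpha)$, $\alpha\in P$.

For each inequality that occurs, take the inequality or its negation, whichever is in $\Gamma$. Add the non-negativity of the terms, the equations $c_i(\top)=0$, and the equations \eqref{eq:cost}. This finite system lies in $\Gamma$, so by (Ineq) it has a rational solution. The solution and the variables in $\Gamma$ define a one-state $E$-structure, which we turn into a model as in Lemma~\ref{lem:local}. By soundness, each position under consideration holds there iff it is in $t_\Gamma$. The same follows for positions $(\sigma,p)$, since by (r$_p$) a defined $\Gamma^\sigma$ has the same variables as $\Gamma$.

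\emph{Clusters.} It suffices to prove, for every context $\sigma$ with $\Gamma^\sigma$ defined and every formula $\theta$, that
\[
K_i\theta\in\Gamma^\sigma\quad\text{iff}\quad\theta\in\Delta^\sigma\text{ for all }\Delta\sim_i\Gamma\text{ with }t_\Delta\equiv_i^\sigma t_\Gamma .
\]
We use induction on $\sigma$. For $\epsilon$ this is the standard property of canonical S5 relations. Consider $\sigma q$ with $q={?^\alpha_G}$. If $i\in G$, let $\alpha'$ be whichever of $\alpha,\neg\alpha$ is in $\Gamma^\sigma$. Otherwise let $\alpha'=\top$. By (r$_{K1}$) or (r$_{K2}$),
\[
K_i\theta\in\Gamma^{\sigma q}\quad\text{iff}\quad K_i(\alpha'\to[q]\theta)\in\Gamma^\sigma.
\]
By the induction hypothesis, the right side says that $\theta\in\Delta^{\sigma q}$ for every $\Delta\sim_i\Gamma$ such that $t_\Delta\equiv_i^\sigma t_\Gamma$, $\alpha'\in\Delta^\sigma$, and $\Delta^{\sigma q}$ is defined. These three conditions together amount to $t_\Delta\equiv_i^{\sigma q}t_\Gamma$.

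\emph{Condition (Ev).} Let $t_\Gamma$ survive $\sigma$ and omit $(\sigma,C_H\psi)$. Let $S$ be the set of types reachable from it by zero or more $(\sigma,H)$-steps. Suppose that all of them contain $(\sigma,\psi)$. Since $cl(\varphi)$ is finite, there is a Boolean combination $\chi$ of the formulas $\dia\rho\theta$, $(\rho,\theta)\in cl(\varphi)$, such that $\chi\in\Delta$ iff $t_\Delta\in S$.

Let $\chi\in\Delta$. Then $[\sigma]\psi\in\Delta$. Let $i\in H$, and let $\delta\in\Delta$ be one of the conjunctions in the definition of $K_i^\sigma$. If $\Delta'\sim_i\Delta$ and $\delta\in\Delta'$, there is a step from $t_\Delta$ to $t_{\Delta'}$, so $\chi\in\Delta'$. Hence $K_i^\sigma\chi\in\Delta$. The premise of (RC$^*$) thus belongs to every maximal consistent set, and so it is derivable. The rule gives $[\sigma]C_H\psi\in\Gamma$, a contradiction.

Since $\varphi$ is consistent, some $t_\Gamma$ contains $(\epsilon,\varphi)$. By Lemmas~\ref{lem:truth} and~\ref{lem:local}, $\varphi$ is satisfiable. If $\varphi$ is in $\SPQ$, the whole argument can be carried out in that language.
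\end{proof}

The system of \cite[Table~1]{DGG} has induction rules only for sequences of length $0$ and $1$. The following result, proved in Appendix~\ref{app:incomplete}, shows that Theorem~3.7 of \cite{DGG} does not hold as stated.

\begin{theorem}\label{thm:incomplete}
Let $|\AG|\ge2$, let $p,s,r$ be distinct variables, and let $\chi=\neg p\wedge\neg s\wedge\hat K_1p$. The formula
\[
\Theta=\Bigl(\chi\wedge C_{\{1,2\}}\bigl(\chi\to(r\wedge K_2\chi)\bigr)\Bigr)\to[?^p_{\{1\}}][?^s_{\{1\}}]C_{\{1,2\}}r
\]
is valid, but it is not derivable in the system of \cite{DGG}.
\end{theorem}

\section{Complexity Profile of $\SPQp$}\label{sec:complexity}

We begin with model checking, then determine the complexity of satisfiability, and finally show how it depends on the arrangement of queries. From now on, $?^\alpha$ abbreviates $?^\alpha_{\{1\}}$.

\subsection{Model checking}

The input consists of a formula $\varphi$ and a model with finitely many states. The model is given by its relations, its budgets, the values of the variables of $\varphi$, and the costs of the members of $\Prc(\varphi)$. The task is to compute the set of states that satisfy $\varphi$.

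\begin{theorem}\label{thm:mc}
This problem can be solved in polynomial time.
\end{theorem}

\begin{proof}
Evaluate $\varphi$ recursively, using graph reachability for $C_H$. For $[q]\psi$, evaluate the question of $q$ in the current model, construct the update, and evaluate $\psi$ there. Return the resulting states together with the deleted ones. Each occurrence of a subformula is evaluated at most once, and updates add no states. Every budget computed is an input budget minus at most $|\varphi|$ shares of input costs, so it has polynomial bit length.
\end{proof}

\subsection{Satisfiability}

Deciding $\approx$ involves deciding validity, which a nondeterministic algorithm cannot be expected to do. The next lemma shows that only failures of $\approx$ need to be certified. As before, $n=|\varphi|$ and $P=\Prc(\varphi)$. Let $\Real_E$ be the set of types realised in $E$-structures.

\begin{lemma}\label{lem:guess}
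The formula $\varphi$ is satisfiable iff there is an equivalence relation $E$ on $P$ such that:
\begin{enumerate}
\item[(i)] some type in $\Real_E$ contains $(\epsilon,\varphi)$;
\item[(ii)] for all $\alpha,\beta\in P$ not related by $E$, some type in $\Real_E$ contains exactly one of $(\epsilon,\alpha)$ and $(\epsilon,\beta)$, and some type in $\Real_E$ contains both or neither.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\varphi$ is satisfiable, take $E={\approx}|_P$. Conversely, assume (i) and (ii). We show that ${\approx}|_P\subseteq E$. Otherwise, choose $\alpha\approx\beta$ in $P$, not related by $E$, with the larger of their ranks as small as possible. This rank $r$ is positive, since $\alpha\ne\beta$. The set $Q=\Prc(\alpha)\cup\Prc(\beta)$ lies in $P\cap F_{r-1}$, so ${\approx}|_Q\subseteq E$ by minimality. Thus every $E$-structure is a ${\approx}|_Q$-structure. By Lemma~\ref{lem:local}, one of $\alpha\leftrightarrow\beta$ and $\alpha\leftrightarrow\neg\beta$ is valid on $E$-structures. This contradicts (ii).

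So the structure given by (i) is a ${\approx}|_P$-structure, and Lemma~\ref{lem:local} yields a model satisfying $\varphi$.
\end{proof}

\begin{lemma}\label{lem:type}
Given $\varphi$, $E$ and $t\subseteq cl(\varphi)$, deciding whether $t$ is a type is in NP.
\end{lemma}

\begin{proof}
Conditions (T2)--(T4) are checked directly. For (T1), check that the contexts survived by $t$ include $\epsilon$ and are closed under prefixes, and that the positions of each variable in these contexts agree. For each query, guess a cheapest member of its group. The budgets after each context then become linear forms in the initial budgets and the costs on $P$. Whenever $t$ survives $\sigma$ but not $\sigma q$, guess an agent who cannot pay for $q$.

Now write down the guesses, the affordability of the survived queries, the truth values of the inequalities in survived contexts, non-negativity, and the equations defining $E$-structures. This is a polynomial-size system of strict and non-strict linear inequalities. Its rational solvability is decidable in polynomial time by linear programming \cite{Kh}.
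\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
Satisfiability for $\SPQp$ is in NEXPTIME. Every satisfiable formula of length $n$ has a model with $2^{O(n^2)}$ states.
\end{theorem}

\begin{proof}
In a quasi-model, for each agent $i$ and each pair of types that share a member of $\cX_i$, keep just one such cluster. Pairs of equal types are included. The clusters kept still cover $T$ and allow the same steps. So we may assume $|\cX_i|\le|T|^2$, where $|T|\le2^{O(n^2)}$. The bound on models now follows from Lemmas~\ref{lem:truth} and~\ref{lem:local}, with $E={\approx}|_P$.

The algorithm guesses $E$ and, for each of the polynomially many types required by Lemma~\ref{lem:guess}, a quasi-model of this size containing it. Types are verified by Lemma~\ref{lem:type}, clusters by inspection, and (Ev) by graph search. This takes exponential time, and it is correct by Lemma~\ref{lem:truth}.
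\end{proof}

For the lower bound we store a tiling in a single information set. An \emph{address} is an element of $\{0,1\}^m$. Let $g_0,\dots,g_l$ be maps on addresses such that $g_0$ is the identity and every address can be reached from every other by applying them. Let $D$ be a finite set of tiles with relations $R_0,\dots,R_l\subseteq D^2$, where $R_0$ is equality. A \emph{tiling} is a map $\lambda$ from addresses to $D$ with $(\lambda(j),\lambda(g_e(j)))\in R_e$ for all $j$ and $e$.

Variables $x_1,\dots,x_m$ and $y_1,\dots,y_m$ give each state an $x$-address and a $y$-address. Variables $u_d$ and $v_d$, for $d\in D$, give it two tiles. Let $\gamma_e$ be a propositional formula expressing $y=g_e(x)$. Put $\sigma_x={?^{x_1}}\dots{?^{x_m}}$ and $\sigma_y={?^{y_1}}\dots{?^{y_m}}$. The formula $\Grid$ says that exactly one $u_d$ and exactly one $v_d$ is true, and has the further conjuncts
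\begin{gather}
\bigwedge_{e=0}^l\Bigl(\gamma_e\to\bigvee_{(d,d')\in R_e}(u_d\wedge v_{d'})\Bigr),\tag{G1}\\
\dia{\sigma_x}\Bigl(\bigwedge_{d}(u_d\to K_1u_d)\wedge\bigwedge_{e=0}^l\hat K_1\gamma_e\Bigr),\tag{G2}\\
\dia{\sigma_y}\Bigl(\bigwedge_{d}(v_d\to K_1v_d)\wedge\hat K_1\gamma_0\Bigr).\tag{G3}
\end{gather}

\begin{lemma}\label{lem:grid}
Suppose that $\Grid$ holds throughout a $\sim_1$-class $S$. Then every address is the $x$-address of a state in $S$, and there is a tiling $\lambda$ such that all states of $S$ with $x$-address $j$ satisfy $u_{\lambda(j)}$. Conversely, every tiling arises in this way from a class with zero costs and budgets.
\end{lemma}

\begin{proof}
Because of the diamonds, no state of $S$ is deleted by $\sigma_x$ or $\sigma_y$. So these sequences split $S$ exactly by $x$-address and by $y$-address. By (G2), the $u$-tile is a function $\lambda$ of the $x$-address. By (G3), the $v$-tile is a function $\mu$ of the $y$-address.

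Suppose $j$ occurs as an $x$-address, and let $j'=g_e(j)$. By (G2), some state has addresses $(j,j')$. By (G3), some state then has addresses $(j',j')$. Applying (G1) at these states gives $(\lambda(j),\mu(j'))\in R_e$ and $\mu(j')=\lambda(j')$. Hence all addresses occur, and $\lambda$ is a tiling.

For the converse, take all pairs $(j,j')$ of addresses as states, with tiles $u_{\lambda(j)}$ and $v_{\lambda(j')}$.
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
Satisfiability for $\SPQ$ is NEXPTIME-hard. This holds for formulas with one agent, no common knowledge, no inequalities, only variables as questions, and only two maximal contexts. Hence satisfiability is NEXPTIME-complete for both $\SPQ$ and $\SPQp$.
\end{theorem}

\begin{proof}
We use the following consequence of \cite[Theorem~6.1.2]{BGG}. Let $L\in\mathrm{NTIME}(U)$, where $U(k)\ge k+2$. There are a finite set $D$ of tiles, horizontal and vertical relations $R_1,R_2$, a constant $c$, and a polynomial-time map $z\mapsto d_0\dots d_{|z|-1}\in D^*$ with this property: for every $N\ge U(|z|)^c$, we have $z\in L$ iff the $N\times N$ torus has a tiling whose bottom row starts with $d_0\dots d_{|z|-1}$.

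For $L\in\mathrm{NEXPTIME}$, take $N=2^h$ with $h$ polynomial in $|z|$, and let $m=2h$. Addresses are points of the torus, and $g_1,g_2$ increment the two coordinates modulo $N$. The formulas $\gamma_e$ have size polynomial in $h$. By Lemma~\ref{lem:grid},
\[
K_1\Bigl(\Grid\wedge\bigwedge_{k<|z|}\bigl(x=(k,0)\to u_{d_k}\bigr)\Bigr)
\]
is satisfiable iff $z\in L$. Here $x=(k,0)$ is the conjunction of literals describing that address.
\end{proof}

\subsection{Fork depth and shared subformulas}

The lower bound uses two long sequences of queries. We now show that one long sequence, even with short side branches, leaves the complexity at the level of static multi-agent epistemic logic.

\begin{definition}[Fork depth]
The \emph{fork depth} of $\varphi$ is the least $f$ for which there is a context $\tau$, the \emph{trunk}, such that every context consists of a prefix of $\tau$ followed by at most $f$ queries.
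\end{definition}

Both $f$ and $\tau$ can be computed in polynomial time. The fork depth is at most the nesting depth of queries, and it can be much smaller. For example, $\dia{q_1}(\psi_1\wedge\dia{q_2}(\psi_2\wedge\cdots))$ describes a plan with intermediate goals. It has fork depth $0$ if no query occurs inside the goals or the questions.

Even for $f=0$, a cluster may need exponentially many types. The next lemma avoids storing it.

\begin{lemma}\label{lem:cluster}
Let $\varphi$ have fork depth $f$, and let $T$ be a set of types given by a membership oracle. Given $i$, $t$ and $u$, one can decide in deterministic space $2^fn^{O(1)}$ whether some $i$-cluster $X\subseteq T$ contains $t$ and $u$.
\end{lemma}

\begin{proof}
Let $\tau_0,\dots,\tau_m$ be the prefixes of the trunk, in order of length. The \emph{level} of a context is the largest $k$ such that $\tau_k$ is a prefix of it. Partition the subsets of $cl(\varphi)$ into \emph{$k$-blocks} according to their intersection with $\Ans_i(\tau_k)$. There is one $0$-block, and each $k$-block splits into at most two $(k+1)$-blocks.

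A \emph{$\sigma$-cell} is a class of $\equiv_i^\sigma$. If $\sigma$ has level $k$, then $\Ans_i(\sigma)$ consists of $\Ans_i(\tau_k)$ and at most $f$ further positions. So each $\sigma$-cell lies in one $k$-block, and each $k$-block contains at most $2^f$ of them. An \emph{entry} of a $k$-block $B$ is a pair $(\pi,Z)$, where $\pi=(\sigma,K_i\psi)$ is a position, $\sigma$ has level $k$, and $Z\subseteq B$ is a $\sigma$-cell. Blocks and cells are stored as lists of answers.

The following procedure takes a $k$-block $B$, a set $R\subseteq B$, and a list of entries marked with bits. It starts with the $0$-block, $R=\{t,u\}$ and the empty list.
\begin{enumerate}
\item Choose a bit for each entry of $B$, and append these entries to the list.
\item For each entry $((\sigma,K_i\psi),Z)$ of $B$ with bit $0$, choose a member of $Z$ that omits $(\sigma,\psi)$, and add it to $R$. Reject if there is none.
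\item If $k<m$, call the procedure on each $(k+1)$-block $B'$ that meets $R$, with $R\cap B'$ and the current list. Accept iff all calls accept.
\item If $k=m$, accept iff $R\subseteq T$ and, for each listed entry $(\pi,Z)$ and each $v\in R\cap Z$, we have $\pi\in v$ exactly when the bit is $1$.
\end{enumerate}

Suppose a suitable cluster $X$ exists. Give $((\sigma,K_i\psi),Z)$ the bit $1$ iff all members of $X\cap Z$ contain $(\sigma,\psi)$, and choose all witnesses from $X$. Then the procedure accepts.

Conversely, suppose it accepts. Let $X\subseteq T$ be the union of the sets $R$ tested in step~4. It contains $t$, $u$ and all chosen witnesses. Let $\pi=(\sigma,K_i\psi)$ with $\sigma$ of level $k$, and let $v\in X$ survive $\sigma$. Let $Z$ be the $\sigma$-cell of $v$ and $B$ its $k$-block. Exactly one call of level $k$ handles $B$, and all members of $X\cap Z$ are tested against the bit it gives to $(\pi,Z)$. If the bit is $1$, they all contain $\pi$, and hence $(\sigma,\psi)$ by (T4). If it is $0$, then $\pi\notin v$, and $X\cap Z$ contains a witness omitting $(\sigma,\psi)$. So $X$ is an $i$-cluster.

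Along a branch of the recursion, each position contributes at most $2^f$ entries and witnesses. The recursion has depth at most $n+1$. So all choices can be tried by backtracking within the stated space.
\end{proof}

\begin{theorem}\label{thm:fork}
Satisfiability of an $\SPQp$-formula of length $n$ and fork depth $f$ is decidable in deterministic time $2^{2^fn^{O(1)}}$. If common knowledge does not occur in it, space $2^fn^{O(1)}$ suffices.

For each fixed $c\ge0$, satisfiability of formulas with $f\le c\log n$ is EXPTIME-complete if $|\AG|\ge2$. Without common knowledge it is PSPACE-complete for every $|\AG|\ge1$. Both lower bounds hold for $\SPQ$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:guess}, it is enough to try every $E$ and decide membership in $\Real_E$.

\emph{Time.} We eliminate types, as in \cite{Pratt}. Start with the set $T$ of all types. In each round, let $\cX_i$ be the family of all $i$-clusters contained in $T$. We do not list this family. Instead, Lemma~\ref{lem:cluster} tells us which pairs of types share a member of it, and this determines the steps. Delete every type that is not covered by $\cX_i$ for some $i$, or that violates (Ev). Repeat until nothing changes.

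By induction on rounds, no type of any quasi-model is deleted. The final set, with its clusters, is a quasi-model. So it equals $\Real_E$ by Lemma~\ref{lem:truth}. There are $2^{O(n^2)}$ cluster tests, and each takes time $2^{2^fn^{O(1)}}$.

\emph{Space.} Without common knowledge, all weights lie between $1$ and $n$. Let $T_0$ be the set of all types. Let $T_{r+1}$ consist of the types that belong, for every $i$, to an $i$-cluster contained in $T_r$. By Lemmas~\ref{lem:type} and~\ref{lem:cluster}, membership in $T_n$ can be decided recursively in space $2^fn^{O(1)}$. Lemma~\ref{lem:truth}(a) gives $\Real_E\subseteq T_n$. We prove the converse.

Given $t\in T_n$, start with a state of depth $0$ labelled $t$. Suppose $w$ has depth $d<n$ and label $t_w\in T_{n-d}$. For every agent $i$, except the one for which $w$ was created, choose an $i$-cluster $X\subseteq T_{n-d-1}$ containing $t_w$. Form a $\sim_i$-class from $w$ and new states of depth $d+1$, one labelled with each member of $X$. The remaining classes are singletons. Valuations, costs and budgets come from (T1).

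We claim that, at states of depth at most $n-r$, a position of weight $r$ holds iff it is in the label. Use induction on $r$. Basic positions are correct at all states, and the cases of $\neg$, $\wedge$ and $[q]$ follow from (T2) and (T3). For $(\sigma,K_i\psi)$, the state has depth less than $n$, so the labels of its $\sim_i$-class form a cluster. All states in this class have depth at most $n-r+1$. The induction hypothesis therefore applies there to $(\sigma,\psi)$ and to $\Ans_i(\sigma)$, and (F1) and the cluster condition finish the case. Thus the root realises $t$.

\emph{Hardness.} Satisfiability for S5 with common knowledge and at least two agents is EXPTIME-hard \cite{HM}, and its formulas have fork depth $0$. For PSPACE, take a closed quantified Boolean formula $Q_1x_1\dots Q_mx_m\,\theta$. Put $\psi_{m+1}=\theta$ and
\[
\psi_k=\begin{cases}
\hat K_1\dia{?^{x_k}}\psi_{k+1}&\text{if }Q_k=\exists,\\
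\hat K_1x_k\wedge\hat K_1\neg x_k\wedge K_1\dia{?^{x_k}}\psi_{k+1}&\text{if }Q_k=\forall.
\end{cases}
\]
The formula $\psi_1$ has fork depth $0$. If the quantified formula is true, then $\psi_1$ holds in the zero-cost model whose single $\sim_1$-class consists of all assignments. Conversely, suppose $\psi_k$ holds at a state whose $\sim_1$-class is constant on $x_1,\dots,x_{k-1}$. The query $?^{x_k}$ makes the resulting classes constant on $x_k$ as well. So downward induction on $k$ shows that the given values make $Q_kx_k\dots Q_mx_m\,\theta$ true. Now take $k=1$.
\end{proof}

There is an obstacle to relaxing the logarithmic bound. For an integer $s\ge2$, take $U(k)=2^{O(\log^sk)}$ in the proof of Theorem~\ref{thm:lower}. The resulting formulas have fork depth $O(\log^sn)$. An EXPTIME algorithm for them would give $\mathrm{NTIME}(2^{\log^sn})\subseteq\mathrm{EXPTIME}$, which is not known.

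Finally, \cite[Section~3]{DGG} measures a formula by its number of distinct subformulas. The corresponding input format is a directed acyclic graph in which repeated subformulas are stored once. It can describe a choice between queries, $[q]\psi\wedge[q']\psi$, without copying $\psi$. Unfolding the graph and applying Theorem~\ref{thm:upper} only gives 2NEXPTIME. Theorem~\ref{thm:fork} gives the exact bound.

\begin{theorem}\label{thm:dag}
Let $|\AG|\ge2$. For formulas given with shared subformulas, satisfiability is 2EXPTIME-complete for both $\SPQ$ and $\SPQp$.
\end{theorem}

\begin{proof}
A graph of size $s$ unfolds to a formula of length $2^{O(s)}$. Every context is read along a path of the graph, so the fork depth is at most $s$. Theorem~\ref{thm:fork} gives time $2^{2^{O(s)}}$. Hardness for $\SPQ$ is proved in Appendix~\ref{app:dag}.
\end{proof}

\section{Related Work}\label{sec:related}

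The update, the sharing of costs and most of our axioms come from \cite{DGG}, which builds on the logic of individual queries in \cite{DG}. The treatment of inequalities goes back to \cite{FHM}. Knowledge under a budget is studied without updates in \cite{NT} and, in a topological setting, in \cite{MMPS}. We know of no earlier solution to the two problems from \cite{DGG} treated here.

Lutz \cite{Lutz} showed that public announcements do not raise the complexity of epistemic logic. Pairing a subformula with the sequence of updates above it, as in Definition~\ref{def:closure}, follows his approach and the model checking algorithm of \cite{DGG}. Theorem~\ref{thm:fork} is an analogue of his multi-agent results for small fork depth. For event models over arbitrary Kripke frames, satisfiability is NEXPTIME-complete without common knowledge \cite{AS} and 2EXPTIME-complete with it \cite{CS}. For queries, by contrast, adding common knowledge leaves the general problem in NEXPTIME.

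When queries are free, the operator $\dia{\sigma_x}K_1$ acts on propositional formulas like the \emph{ceteris paribus} modality of Grossi, Lorini and Schwarzentruber \cite{GLS}. They obtain NEXPTIME-hardness for their logic from STIT logic, so this source of hardness was already known. Our reduction is direct and uses the two-coordinate technique familiar from two-variable logic and products of modal logics \cite{BGG,Marx}.

Induction rules for common knowledge after an update originate with Baltag, Moss and Solecki \cite{BMS}. The closest relative of (RC$^*$) is the rule of \AA gotnes and W\'ang \cite{AW} for sequences of resolution operators. Wang and Cao \cite{WC} used non-standard semantics to prove incompleteness of systems for public announcement logic. We apply that method, with a different construction, in Theorem~\ref{thm:incomplete}.

\section{Discussion and Future Work}\label{sec:discussion}

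Semi-public queries can range over all formulas, including statements about knowledge, prices and other queries. The resulting logic has a complete axiomatisation, and its satisfiability problem has the same complexity as that of $\SPQ$ in every case classified in Table~\ref{tab:results}. What raises the complexity is the comparison of long alternative sequences of queries.

Quantification over queries, also proposed in \cite{DGG}, is not covered by our method, since a quantified formula no longer determines a finite set of contexts. We have also left open the exact complexity for shared subformulas without common knowledge. A further question is whether some induction rule for sequences of bounded length can replace (RC$^*$).

\begin{thebibliography}{99}

\bibitem{AW} T.~\AA gotnes and Y.~N.~W\'ang. Resolving distributed knowledge. In \emph{Proceedings of TARK 2015}, EPTCS 215, 31--50, 2016.

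\bibitem{AS} G.~Aucher and F.~Schwarzentruber. On the complexity of dynamic epistemic logic. In \emph{Proceedings of TARK}, 2013. arXiv:1310.6406.

\bibitem{BMS} A.~Baltag, L.~S.~Moss and S.~Solecki. The logic of public announcements, common knowledge, and private suspicions. In \emph{Proceedings of TARK}, 43--56, 1998.

\bibitem{BGG} E.~B\"orger, E.~Gr\"adel and Y.~Gurevich. \emph{The Classical Decision Problem}. Springer, 1997.

\bibitem{CKS} A.~K.~Chandra, D.~C.~Kozen and L.~J.~Stockmeyer. Alternation. \emph{Journal of the ACM} 28(1), 114--133, 1981.

\bibitem{CS} T.~Charrier and F.~Schwarzentruber. Complexity of dynamic epistemic logic with common knowledge. In \emph{Advances in Modal Logic} 12, 2018.

\bibitem{DGG} V.~Dolgorukov, R.~Galimullin and M.~Gladyshev. Dynamic epistemic logic of resource bounded information mining agents. In \emph{Proceedings of AAMAS}, 2024. Extended version: arXiv:2401.13369.

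\bibitem{DG} V.~Dolgorukov and M.~Gladyshev. Dynamic epistemic logic for budget-constrained agents. In \emph{Proceedings of the 4th DaL\'i}, LNCS 13780, 56--72, 2023.

\bibitem{FHM} R.~Fagin, J.~Y.~Halpern and N.~Megiddo. A logic for reasoning about probabilities. \emph{Information and Computation} 87, 78--128, 1990.

\bibitem{GLS} D.~Grossi, E.~Lorini and F.~Schwarzentruber. The ceteris paribus structure of logics of game forms. \emph{Journal of Artificial Intelligence Research} 53, 91--126, 2015.

\bibitem{HM} J.~Y.~Halpern and Y.~Moses. A guide to completeness and complexity for modal logics of knowledge and belief. \emph{Artificial Intelligence} 54(3), 319--379, 1992.

\bibitem{Kh} L.~G.~Khachiyan. Polynomial algorithms in linear programming. \emph{USSR Computational Mathematics and Mathematical Physics} 20(1), 53--72, 1980.

\bibitem{Lutz} C.~Lutz. Complexity and succinctness of public announcement logic. In \emph{Proceedings of AAMAS}, 2006.

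\bibitem{MMPS} O.~Majer, K.~Manoorkar, W.~Poiger and I.~Sedl\'ar. Knowledge on a budget. arXiv:2604.11245, 2026.

\bibitem{Marx} M.~Marx. Complexity of products of modal logics. \emph{Journal of Logic and Computation} 9(2), 197--214, 1999.

\bibitem{NT} P.~Naumov and J.~Tao. Budget-constrained knowledge in multiagent systems. In \emph{Proceedings of AAMAS}, 219--226, 2015.

\bibitem{Pratt} V.~R.~Pratt. Models of program logics. In \emph{Proceedings of FOCS}, 115--122, 1979.

\bibitem{WC} Y.~Wang and Q.~Cao. On axiomatizations of public announcement logic. \emph{Synthese} 190, Supplement 1, 2013.

\end{thebibliography}

\appendix
\section{Technical Appendix}

\subsection{Proof of Theorem~\ref{thm:incomplete}}\label{app:incomplete}

We work in the language of \cite{DGG}. Its system has static axioms for Boolean logic, inequalities, resources, knowledge and common knowledge, together with the reduction axioms. Its rules are (MP), (Nec), (Rep) and the following two, where $q={?^A_G}$ and $A$ is propositional.
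\begin{itemize}
\item[(RC1)] From $\eta\to\bigwedge_{i\in H}K_i(\eta\wedge\psi)$ infer $\eta\to C_H\psi$.
\item[(RC2)] Infer $\eta\to[q]C_H\psi$ from $\eta\to[q]\psi$ and
\[
(\eta\wedge\BCS(q))\to\Bigl(\bigwedge_{A'\in\{A,\neg A\}}\Bigl(A'\to\bigwedge_{i\in H\cap G}K_i(A'\to\eta)\Bigr)\wedge\bigwedge_{i\in H\setminus G}K_i\eta\Bigr).
\]
\end{itemize}

\emph{Validity.} Suppose the antecedent of $\Theta$ holds at $w$ in $\cM$. Consider a $\{1,2\}$-path from $w$ in the twice updated model. All its states satisfy $\chi$ in $\cM$. Indeed, a $2$-edge preserves $\chi$ by the antecedent, and a $1$-edge preserves $p$, $s$ and the original $\sim_1$-class. By the antecedent, all these states satisfy $r$.

\medskip
For underivability we use models whose costs and budgets are all zero. In them every query is affordable and every term stays zero, so the choice of a cheapest agent in (r$_\ge$) is immaterial. Every theorem of the system is true in such models. Agents other than $1$ and $2$ have the identity relation.

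\emph{Finite models.} For $k\ge1$, the model $\cN_k$ has states $x_j,y_j,h_j,m_j$ for $0\le j\le k$. Its non-singleton $\sim_1$-classes are the sets $\{x_j,y_j,h_j\}$. Its non-singleton $\sim_2$-classes are $\{h_0,\dots,h_k\}$ and the sets $\{y_j,x_{j+1}\}$ for $j<k$. The variable $p$ holds exactly at the $m_j$, the variable $s$ holds exactly at the $h_j$, and $r$ fails only at $y_k$.

For every group $H$, any $H$-reachable state is reachable in at most three steps. If $1,2\in H$, one can pass through the states $h_j$; otherwise one step suffices. Also, the path $x_0,y_0,x_1,\dots,y_k$ is not cut by $?^s$, so
\begin{equation}\label{eq:fail}
\cN_k,x_0\not\models[?^s]C_{\{1,2\}}r.
\end{equation}

\emph{An ultraproduct.} Let $\mathcal U$ be a non-principal ultrafilter on the positive integers. Let $\cN$ be the corresponding ultraproduct of the Kripke models $\cN_k$, with zero costs and budgets. For a state $w$ represented by $(w_k)_k$, define
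\[
w\Vdash^*\psi\quad\text{iff}\quad\{k\mid\cN_k,w_k\models\psi\}\in\mathcal U.
\]
All theorems hold everywhere under $\Vdash^*$. Regard the extension of each formula in $\cN_k$ as a unary predicate. By \L o\'s's theorem, $\Vdash^*$ obeys the ordinary clauses in $\cN$ for variables, inequalities, Boolean connectives and $K_i$. It also obeys the ordinary clause for $C_H$. To see this, note that $H$-reachability in at most three steps is first-order definable and is transitive in every $\cN_k$. It is therefore transitive in $\cN$, and equals $H$-reachability there too.

\emph{Marking the standard part.} For $j\in\mathbb N$, let $x_j,y_j,h_j,m_j$ also denote the states of $\cN$ given by the eventually constant sequences. Then $\{x_j,y_j,h_j\}$ and $\{m_j\}$ are $\sim_1$-classes of $\cN$, and $\{x_0\}$ and $\{y_j,x_{j+1}\}$ are $\sim_2$-classes. Obtain $\cM$ from $\cN$ by merging the $\sim_1$-classes $\{x_j,y_j,h_j\}$ and $\{m_j\}$, for each $j\in\mathbb N$. Since $p$ is constant on the $\sim_1$-classes of $\cN$, updating $\cM$ with $?^p$ gives back $\cN$.

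In $\cM$, the formula $\chi$ holds exactly at the states $x_j,y_j$ with $j\in\mathbb N$. These states satisfy $r$ and are closed under $\sim_2$. So the antecedent of $\Theta$ holds at $x_0$.

\emph{A non-standard truth relation.} For each query $q$, define a relation $\Vdash^q$ on $\cM^q$. It is $\Vdash^*$ if $q={?^p}$, and ordinary truth otherwise. In both cases:
\begin{enumerate}
\item[(a)] $\Vdash^q$ obeys the ordinary clauses in $\cM^q$ for everything except queries;
\item[(b)] all theorems hold everywhere under $\Vdash^q$.
\end{enumerate}
Define $\Vdash$ on $\cM$ by the ordinary clauses, except that $w\Vdash[q]\psi$ iff $w\Vdash^q\psi$. We show by induction on derivations that all theorems hold everywhere under $\Vdash$.

The static axioms, (MP), (Nec) and (RC1) depend only on the ordinary clauses. The reduction axioms follow from (a), because propositional questions keep their ordinary extensions. For (Rep), the premise is a theorem, so the conclusion holds by (a) and (b). For (RC2), the induction hypothesis shows that $\{w\mid w\Vdash\eta\}$ is closed under $\sim_i^q$ for $i\in H$, and that $w\Vdash^q\psi$ for all its members. By (a), they satisfy $w\Vdash^qC_H\psi$, as required.

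The antecedent of $\Theta$ has no queries, so it holds at $x_0$ under $\Vdash$. The consequent holds there iff $x_0\Vdash^*[?^s]C_{\{1,2\}}r$, which is false by \eqref{eq:fail}. Hence $\Theta$ is not derivable.\qed

\subsection{The lower bound in Theorem~\ref{thm:dag}}\label{app:dag}

The class 2EXPTIME equals alternating exponential space \cite{CKS}. Fix an alternating one-tape machine using exponential space. We may assume that all computations halt and that each non-halting configuration has two successors, numbered $0$ and $1$.

On input $z$, write configurations as words of length $2^m$, with $m$ polynomial in $|z|$, so that the head never reaches either end. The alphabet $\Sigma$ consists of tape symbols and pairs of a machine state and a tape symbol. There are maps $\mathrm{next}_e\colon\Sigma^3\to\Sigma$ such that letter $j$ of the $e$-th successor of $\kappa$ is $\mathrm{next}_e(\kappa_{j-1},\kappa_j,\kappa_{j+1})$, with indices modulo $2^m$.

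\emph{Configurations.} Use $\Grid$ with $D=\Sigma^3$, $l=1$ and $g_1(j)=j+1\bmod2^m$. Let $R_1$ relate two triples if the last two letters of the first are the first two letters of the second. Tilings then correspond exactly to words $\kappa$ of length $2^m$, through $\lambda(j)=(\kappa_{j-1},\kappa_j,\kappa_{j+1})$.

For $a\in\Sigma$, let $\mathrm{mid}_a$ be the disjunction of the $u_d$ whose middle letter is $a$. Let $\mathrm{rej}$, $\mathrm{all}$ and $\mathrm{some}$ be the disjunctions of the $\mathrm{mid}_a$ for which $a$ contains a rejecting, universal and existential state, respectively. Let $\mathrm{Init}$ say that the middle letter is the letter of the initial configuration at the $x$-address. This propositional formula has polynomial size, since only $O(|z|)$ letters are not blank.

\emph{Transitions.} Take new variables $\mathit{in},o_0,o_1$, and put $h=\mathit{in}\vee o_0\vee o_1$. States satisfying $h$ are called \emph{ports}. For $1\le k\le m$, let $\beta_k^0=\neg h\wedge x_k$ and $\beta_k^1=\neg h\wedge\neg x_k$. Let $\mathrm{Free}$ say that these $2m$ questions cost agent $1$ nothing. For a formula $\theta$, define $\mathsf A\theta=\theta_0$ by
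\[
\theta_m=\theta,\qquad\theta_{k-1}=[?^{\beta_k^0}]\theta_k\wedge[?^{\beta_k^1}]\theta_k .
\]
With sharing, this adds $O(m)$ nodes. The formula $\mathsf A\theta$ is equivalent to the conjunction of $[\rho_j]\theta$ over all addresses $j=j_1\dots j_m$, where $\rho_j={?^{\beta_1^{j_1}}}\dots{?^{\beta_m^{j_m}}}$.

Suppose $\mathrm{Free}$ holds throughout a $\{1,2\}$-component. Then $\rho_j$ deletes none of its states and does not change $\sim_2$ on it. All the questions are false at ports. So after $\rho_j$, the non-ports $\sim_1$-related to a port are exactly the non-ports of its original class with $x$-address $j$. Put
\[
\mathrm{Step}_e=\hat K_2\mathit{in}\wedge\mathsf A\bigwedge_{d\in D}\Bigl(\hat K_1(\neg h\wedge u_d)\to K_2\bigl(\mathit{in}\to\hat K_1(\neg h\wedge\mathrm{mid}_{\mathrm{next}_e(d)})\bigr)\Bigr).
\]
Let $\Phi=K_1\mathrm{Init}\wedge C_{\{1,2\}}\Psi$, where
\begin{align*}
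\Psi={}&\mathrm{Free}\wedge\Grid\wedge\dia{\sigma_x}\hat K_1\neg h\wedge\neg\mathrm{rej}\wedge\bigwedge_{e=0,1}(o_e\to\mathrm{Step}_e)\\
&\wedge\bigl(\mathrm{all}\to(\hat K_1o_0\wedge\hat K_1o_1)\bigr)\wedge\bigl(\mathrm{some}\to\hat K_1(o_0\vee o_1)\bigr).
\end{align*}
This is an $\SPQ$-formula, and its graph can be computed in polynomial time. We show that it is satisfiable iff the machine accepts $z$.

\emph{Left-to-right.} Suppose $\Phi$ holds at $w$. By Lemma~\ref{lem:grid}, each $\sim_1$-class in the $\{1,2\}$-component of $w$ encodes a word. By the third conjunct of $\Psi$, it has a non-port at every $x$-address. The class of $w$ encodes the initial configuration.

Suppose a class encodes a reachable non-halting configuration $\kappa$ and contains an $o_e$-state $v$. By $\mathrm{Step}_e$, some $v'\sim_2v$ satisfies $\mathit{in}$. Let $\kappa'$ be the word encoded by the class of $v'$. For each $j$, the conjunct for $\rho_j$ gives $\kappa'_j=\mathrm{next}_e(\kappa_{j-1},\kappa_j,\kappa_{j+1})$. So $\kappa'$ is the $e$-th successor of $\kappa$.

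Thus, among the reachable configurations encoded in the component, none is rejecting, each universal one has both successors encoded, and each existential one has at least one. By induction on the height of the computation tree, they are all accepting. In particular the initial one is.

\emph{Right-to-left.} Take an accepting computation tree, and set all costs and budgets to zero. For each node, take the class given by Lemma~\ref{lem:grid} for its configuration, with $h$ false throughout. Add to the class some copies of one of its states: one marked $\mathit{in}$, and one marked $o_e$ for each successor $e$ present in the tree. Join each $o_e$-state by $\sim_2$ to the $\mathit{in}$-state of the corresponding child. The other $\sim_2$-classes are singletons, as are all classes of any further agents.

Copying states preserves $\Grid$. By the description of $\rho_j$ above, $\mathrm{Step}_e$ holds at each $o_e$-state. The other conjuncts of $\Psi$ hold by construction. So $\Phi$ holds in the class of the root.\qed

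\end{document}
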